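# The Capacity of Convolutional Persistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convolutional persistence transform of an image records the persistence diagrams of its convolutions with all filters of a given shape. We determine how large the filters must be for this transform to identify a digital image. For images with $N$ pixels and $q$ gray levels, and filters with $b$ pixels applied at unit stride, there is a sharp threshold at $b=\sqrt{\log_q N}$. Below it, no decoder does better than guessing. Above it, on the triangulated planar grid with $q$ even, zero-dimensional diagrams recover all but a vanishing fraction of the pixels of almost every image. On cubical grids, for every $q$, they recover every image exactly once a fixed vanishing fraction of its pixels is overwritten by a watermark. In contrast, the Euler characteristic version of the transform needs filters with order $\log N$ pixels, as does any globally pooled convolutional network, whatever its width. Persistence therefore sees quadratically more than any local statistic.

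## 1 Overview

A single persistence diagram says little about an image. Solomon and Bendich [SB22] proposed convolving the image with many small filters and computing a diagram for each. They called the resulting invariant the *convolutional persistence transform* (CPT), and showed experimentally that it greatly improves on ordinary persistence. They also showed that it is generically injective, as is its Euler characteristic analogue (CECT). Their inverse theorem leaves several basic issues open:

- (Quantization) It concerns real-valued images whose patches are in general position. A digital image has finitely many possible patches, and in a large image each may occur many times.
- (Stride) It requires a large stride, while the experiments use unit stride.
- (Resolution) It does not indicate how large an image can be resolved by filters of a given size.
- (Role of persistence) It applies equally to Euler curves, which are sums of local counts. It gives no reason to compute persistence rather than pool the outputs of a convolutional network.

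In this paper we study quantized images at unit stride. We find the exact scale at which the CPT becomes invertible, and show that Euler curves are far from invertible at that scale.

The reason can be seen by counting parameters. A filter with $b$ pixels has enough freedom to make about $b$ different patches tie for the minimum of one connected component of a sublevel-set. The birth of the corresponding bar then certifies that these patches occur together. One bar can thus report on $b^2$ pixels, while a local count reports on about $b$.

### 1.1 Results

Consider images with $N$ pixels and $q$ gray levels, and rectangular filters with $b$ pixels. Fix $\varepsilon\in(0,1)$.

The main result is Theorem 3. If $b\ge(1+\varepsilon)\sqrt{\log_qN}$, then the zero-dimensional CPT recovers all but $o(N)$ pixels of almost every image. This is proven for the triangulated planar grid and even $q$, which includes binary and 8-bit images. The $o(N)$ errors cannot be removed (Proposition 1).

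Theorem 2 covers the cubical complexes of [SB22], in every dimension $d\geq2$ and for every $q$. Above the same threshold, one can prescribe $o(N)$ pixels so that the CPT is injective on all images with those pixel values.

Theorem 1 shows that the constant in both results is sharp: if $b\le(1-\varepsilon)\sqrt{\log_qN}$, the CPT carries only $o(N)$ bits. The same is true of the CECT, and of every pooled local statistic, until $b$ has order $\log N$. In short, filters with $b$ pixels resolve images of $q^{(1+o(1))b^2}$ pixels using persistence, and only $q^{O(b)}$ pixels using Euler curves.

### 1.2 Organization

Section 2 collects the tools we need. Section 3 defines the transform for digital images and reviews related work. Section 4 contains the theorems and their proofs. Section 5 lists open questions.

## 2 Background

### 2.1 Persistent Homology

We refer to [EH10] for persistent homology. A function on the vertices of a complex defines the *lower-\** filtration, in which a cell appears once all its vertices have appeared. On a simplicial complex, this gives the same diagrams as linear interpolation.

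The diagrams are equivalent to the *persistent Betti numbers*, the ranks of the maps in homology from the sublevel-set at $s$ to the sublevel-set at $t\geq s$. In dimension zero, this rank counts the components at level $t$ whose minimum is at most $s$. The zero-dimensional diagram therefore determines, for each $t$, the multiset of minima of the components at level $t$.

### 2.2 Image Complexes

A rectangle in $\mathbb Z^d$ is the vertex set of a cubical complex, and also of its *Freudenthal triangulation*, in which distinct $x,y$ are adjacent when $x-y\in\pm\{0,1\}^d$. We call these the *cubical* and *triangulated* grids, and give each its lower-\* filtration. For $d=2$, the graph of the triangulated grid is the triangular lattice. Distances in $\mathbb Z^d$ are measured in the $\ell^\infty$ norm.

### 2.3 Convexity and Probability

A *face* of a finite set $Z\subset\mathbb R^b$ is the subset on which some affine function attains its minimum over $Z$. Besides the inequalities of Hoeffding and McDiarmid, we use three standard facts.

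**(F1)** On the real span of the indicator functions of closed convex sets in a Euclidean space, there is a linear functional taking the value $1$ on the indicator of each nonempty such set [Bar02, §I.7].

**(F2)** If $U_1,\dots,U_\kappa$ are independent and uniform on $\{0,\dots,q-1\}$, and $a_1,\dots,a_\kappa\ne0$, then $\sum a_iU_i$ takes any given value with probability at most $C_q/\sqrt\kappa$ [Rog61].

**(F3)** Let $\xi\in\mathbb R^b$ have independent entries of mean $0$ and variance $1$, bounded by $\sqrt3$. Its distance from a fixed subspace of codimension $j$ is less than $\sqrt j/2$ with probability at most $2e^{-cj}$, for an absolute constant $c>0$ [RV13, Corollary 3.1].

### 2.4 Critical Percolation

Color the vertices of the triangular lattice *dark* or *light*, independently and with equal probability. We use the following classical facts; see [BR06].

- (Duality) A subset of a rectangle that meets every left-right crossing contains a top-bottom crossing.
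- (Russo–Seymour–Welsh) In rectangles of aspect ratio at most $3$, the probability of a light crossing in a given direction is at most a constant $\theta<1$.
- (van den Berg–Kesten) The probability of $j$ disjoint such crossings is at most $\theta^j$.

The next lemma is the standard reason that passage times are logarithmic at criticality [CCD86].

**Lemma 1.** *In a rectangle of aspect ratio at most $3$, with probability at least $1-\theta^j$ there is a crossing in a given direction with at most $j$ light vertices. The same holds with the colors exchanged.*

*Proof.* Suppose every left-right crossing has more than $j$ light vertices. Label each vertex by the least number of light vertices on a path to it from the left side, endpoints included. For $1\le i\le j$, the light vertices with label $i$ meet every left-right crossing, so they contain a top-bottom crossing. These $j$ light crossings are disjoint. ∎

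## 3 Convolutional Persistence

### 3.1 Digital Images

Fix $q\ge2$ and $d\ge2$. Let $Q=\{0,\dots,q-1\}$, $P=\{0,\dots,n-1\}^d$ and $N=n^d$. An *image* is a function $f:P\to Q$, and a *random image* is a uniformly chosen one. Filters are functions on $B=\prod_i\{0,\dots,k_i-1\}$, where all $k_i\ge2$, and we write $b=|B|$. Throughout, $n\to\infty$, the rectangle $B$ may depend on $n$, and $b=N^{o(1)}$.

**Definition 1.** A *site* is an element of $R=\{x:x+B\subseteq P\}$. Its *box* is $x+B$, and its *patch* is the vector $p_x\in Q^B$ with $p_x(c)=f(x+c)$. For a filter $g\in\mathbb R^B$, put $(f*g)(x)=\langle g,p_x\rangle$.

**Definition 2** ([SB22])**.** The transform $CPT(f)$ sends each filter $g$ to the persistence diagrams of $f*g$ on the cubical or triangulated grid with vertex set $R$. We write $CPT_0(f)$ for its zero-dimensional part. Using Euler curves instead gives $CECT(f)$.

Adding a constant to a function only shifts its diagrams. So $CPT_0(f)$ determines the zero-dimensional diagram of $x\mapsto h(p_x)$ for every *affine* function $h$ on $\mathbb R^B$.

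**Definition 3.** Pad $f$ by a blank symbol outside $P$. A *local statistic with receptive field $B'$* is any function of the histogram of patterns seen in the translates of the rectangle $B'$ that meet $P$.

This includes every unit-stride convolutional network with total receptive field $B'$ followed by global pooling, with no restriction on width, nonlinearities or precision.

### 3.2 Prior Work

The persistent homology transform was introduced in [TMB14], and its injectivity on embedded complexes in all dimensions was proven in [GLM18, CMT22]. These proofs use only Euler characteristics. The inverse theorem of [SB22] reduces to them by showing that the patches of a generic image embed the grid in $\mathbb R^B$. Pineda Montoya et al. [PGPR26] study the related problem of recovering a real-valued signal from its diagrams under heat flow. In our regime there are only $N^{o(1)}$ possible patches, so no embedding is available, and Theorem 1 rules out any argument that uses only Euler curves.

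It has been known since Minsky and Papert [MP69] that connectedness, unlike the Euler characteristic, is not a local quantity. Horn et al. [H+22] use this to separate persistence from message passing on pairs of graphs. Immonen, Souza and Garg [ISG23] characterize zero-dimensional persistence of colored graphs, under arbitrary functions of the colors, through the color sets of components. Our Lemma 2 is an analogue for linear functions. These works do not address how much of a typical input is determined.

Recovering a random image from its patch histogram is the *shotgun assembly* problem of Mossel and Ross [MR19]. Ding and Liu [DL22] proved that, for cubical patches and $d\geq2$, its sharp threshold is $b=\log_qN$.

The exponent $b^2$ is the one that counts linear threshold functions. Zuev [Zue91] obtained that count using Odlyzko's theorem [Odl88] that the span of random sign vectors rarely contains further sign vectors; see [IK98] for $q>2$. Our Lemma 4 is a variant with a much smaller failure probability. The vertex argument in Proposition 2 is in the style of Beck and Fiala [BF81].

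## 4 Theoretical Results

### 4.1 Limits on Recovery

Consider the pair of sets $\{p\in Q^B:\langle g,p\rangle\le s\}$ and $\{p\in Q^B:\langle g,p\rangle\le t\}$. After raising $s$ and $t$ slightly, this pair is determined by a region of an arrangement of $2q^b$ hyperplanes in the space $\mathbb R^{b+2}$ of triples $(g,s,t)$. The number of such pairs is therefore at most
$$(2q^b+1)^{b+2}=q^{b^2+O(b)}.\tag{1}$$

**Theorem 1.** *On either grid, each of the following invariants takes only $e^{o(N)}$ values:*

1. *the CPT, if $b\le(1-\varepsilon)\sqrt{\log_qN}$;*
2. *any local statistic with $|B'|\le(1-\varepsilon)\log_qN$;*
3. *the CECT, if $\prod_i(k_i+1)\le(1-\varepsilon)\log_qN$.*

*Consequently, for each $\eta>0$, any decoder based on one of them gets at least $(1/q+\eta)N$ pixels of a random image right with probability $o(1)$.*

*Proof.* A persistent Betti number depends on $(g,s,t)$ only through the pair counted in (1), and is an integer of size $O(N)$. The logarithm of the number of transforms is thus at most $q^{b^2+O(b)}\log N=o(N)$.

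A histogram has at most $2^d|B'|q^{|B'|}\le N^{1-\varepsilon+o(1)}$ possible patterns, each with a count of size $O(N)$. This gives the second claim.

For the third, assign each cell to its least vertex $x$. The contribution of $x$ to every Euler curve depends only on the padded pattern in $x+B+\{0,1\}^d$, so the CECT is a local statistic.

Finally, a decoder has $e^{o(N)}$ possible outputs. By Hoeffding's inequality, each has the stated agreement with $f$ with probability at most $e^{-2\eta^2N}$. ∎

Even well above the threshold, a few pixels must be lost.

**Proposition 1.** *On the triangulated planar grid, if $b\le\frac1{17}\log_qN$, any decoder recovers a random image exactly from its CPT with probability $o(1)$.*

*Proof.* Pack $P$ with blocks of size $4k_1\times4k_2$. Call a block special if it is zero except for a single $1$, at relative position $(2k_1-1,2k_2)$ or $(2k_1,2k_2)$. Each block is special with probability at least $N^{-16/17}$, so the number $j$ of special blocks tends to infinity in probability.

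On the rectangle of sites whose boxes lie in a special block, the interpolation of $f*g$ is supported in the interior. Moving the $1$ to its other position translates this function. The translation of its support extends to a homeomorphism of the rectangle fixing the boundary, so no diagram changes. Thus $f$ is one of $2^j$ equally likely images with the same CPT. ∎

### 4.2 Reading Patches from Births

**Definition 4.** A *probe* is a triple $(h,s,t)$, where $h$ is affine on $\mathbb R^B$, $s<t$, and $t\notin h(Q^B)$. A *basin* of the probe in $f$ is a connected component $C$ of $\{x\in R:h(p_x)\le t\}$ on which the minimum of $h(p_x)$ is exactly $s$. Its *floor* is $Z(C)=\{p_x:x\in C,\ h(p_x)=s\}$.

**Lemma 2.** *For each probe, $CPT_0(f)$ determines the function $\sum_C\mathbf 1_{\operatorname{conv}Z(C)}$, where the sum is over basins.*

*Proof.* Let $u$ be affine. For small $\eta>0$, the functions $h+\eta u$ and $h$ have the same components at level $t$. The minima of these components that tend to $s$ as $\eta\to0$ are the numbers $s+\eta\min_{Z(C)}u$. Hence $CPT_0(f)$ determines
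$$\Phi(u)=\#\{C:u\ge0\text{ on }Z(C)\}.$$
This is a sum of indicators of closed convex cones, and $\Phi(0)$ is the number of basins. For $y\in\mathbb R^B$, the cone of $C$ meets the hyperplane $\{u:u(y)=-1\}$ exactly when $y\notin\operatorname{conv}Z(C)$. Applying (F1) to the restriction of $\Phi$ to this hyperplane counts those basins. ∎

**Lemma 3.** *Let $C$ be a basin of $(h,s,t)$ and $F$ a face of $Z(C)$. There is a probe $(h',s,t)$ for which $C$ is a basin with floor $F$. Moreover, in any image, each basin $C'$ of the new probe is a basin of the old one, and its new floor is $Z(C')\cap\operatorname{aff}F$.*

*Proof.* Take an affine $u$ that vanishes on $F$ and is positive on $Z(C)\setminus F$. After a generic perturbation among functions vanishing on $F$, it has no zero in $Q^B\setminus\operatorname{aff}F$. Let $h'=h+\eta u$ with $\eta>0$ small. On the finite set $Q^B$, all strict comparisons of $h$ with $s$ and $t$ are preserved, and $h'=s$ exactly on $\operatorname{aff}F$. The claims follow. ∎

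**Definition 5.** A set $F\subseteq Q^B$ is *clean* if it is affinely independent and $Q^B\cap\operatorname{aff}F=F$.

Subsets of clean sets are clean.

**Corollary 1.** *Suppose $CPT_0(f)=CPT_0(f')$. If a clean set $F$ is a face of the floor of a basin in $f$, then $F$ lies in the floor of a basin of the same probe in $f'$.*

*Proof.* Apply Lemma 2 to the probe from Lemma 3. It gives a basin in $f'$ whose new floor is a subset of $F$ with the barycenter of $F$ in its convex hull. This subset must be $F$. ∎

We next show that random patches are very nearly clean. Write $\lambda=\lceil(\log b)^2\rceil$. Call a family of vectors in $Q^b$ *$\kappa$-varied* if any $j\le\kappa$ of its members display each pattern of $Q^j$ in some coordinate.

**Lemma 4.** *For each $\delta>0$ there is $\kappa=\kappa(q,\delta)\geq2$ with the following property. Let $p_1,\dots,p_m$ be independent and uniform in $Q^b$, with $m\le(1-\delta)b$. The probability that they are $\kappa$-varied and affinely independent, but cannot be made clean by deleting at most $\kappa\lambda$ of them, is at most $2^be^{-\lambda b}$.*

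*Proof.* A *relation* is a vector $a\in\mathbb R^m$ with at least two nonzero entries, such that $\sum a_i=1$ and $\sum a_ip_i\in Q^b$. An affinely independent family is clean exactly when it has no relation.

In a $\kappa$-varied family, every relation has more than $\kappa$ nonzero entries. Otherwise, the patterns consisting of one $1$ and zeros elsewhere on the support of $a$ show that each $a_i$ lies in $Q$. Since $\sum a_i=1$, only one entry is then nonzero.

On the event in question, we can therefore choose relations $a^1,\dots,a^\lambda$ and sets $D_l\subseteq\operatorname{supp}a^l$ of size $\kappa$ successively, so that $a^l$ vanishes on $D_1\cup\dots\cup D_{l-1}$. There is also a set $J$ of $m-1$ coordinates on which the $p_i$ remain affinely independent.

Fix $J$, in at most $2^b$ ways, and condition on those coordinates. A relation is determined by the values of $\sum a_ip_i$ on $J$, so there are at most $q^{b\lambda}$ candidates for $(a^1,\dots,a^\lambda)$. Fix a candidate and its sets $D_l$.

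For a coordinate $c\notin J$, reveal the entries $p_i(c)$ with $i\notin\bigcup D_l$ first, and then those in $D_\lambda,D_{\lambda-1},\dots,D_1$. Revealing $D_l$ determines $\sum_ia^l_ip_i(c)$. By (F2), this sum lies in $Q$ with conditional probability at most $qC_q/\sqrt\kappa$. There are at least $\delta b$ independent coordinates outside $J$, so the total probability is at most
$$2^b\left(q\,(qC_q/\sqrt\kappa)^\delta\right)^{\lambda b}.$$
Choose $\kappa$ so that the expression in parentheses is at most $1/e$. ∎

For the rest of the paper we assume $b\ge(1+\varepsilon)\sqrt{\log_qN}$. We fix $\delta>0$ such that
$$N\le q^{(1-5\delta)b^2},\tag{2}$$
take $\kappa$ from Lemma 4, and suppose that $n$, and hence $b$, is large.

### 4.3 Inverse Theory for Watermarked Images

**Theorem 2.** *Let $q,d\ge2$ and $b\ge(1+\varepsilon)\sqrt{\log_qN}$. There are a set of $o(N)$ pixels and an assignment of values to them such that $CPT_0$, on either grid, is injective on the images taking those values. In particular, the CPT takes $q^{N-o(N)}$ distinct values.*

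*Proof.* Tile $\mathbb Z^d$ by translates of $B$, so that each pixel has a *position* in $B\cong\prod\mathbb Z/k_i$. Assume $k_1$ is the shortest side. A *rail* is a line in the first coordinate direction through the origins of tiles. Only $O(\sqrt b)$ positions are within distance $1$ of a rail.

Among the other positions, choose disjoint sets $E_0,E_1$ of size $O(b^{2/3})$ such that $E_0+a$ meets $E_1$ for every nonzero cyclic shift $a$. Random sets of density $b^{-1/3}$ work. Indeed, each $a$ offers at least $b/4$ disjoint available pairs $(c,c+a)$, and so fails with probability at most $(1-b^{-2/3})^{b/4}$. Reserve one more position as a *flag* and $\lceil2\log_2b\rceil$ more as an *index*. The remaining $b'=(1-o(1))b$ positions are *free*.

We need many clean sets on the free positions. With probability $1-o(1)$, a family of $\lfloor(1-\delta)b'\rfloor$ random vectors in $Q^{b'}$ is $\kappa$-varied. It is also affinely independent, since a $j$-dimensional affine space contains at most $q^j$ points of $Q^{b'}$. By Lemma 4, with probability at least $1/2$ it contains a clean set of size $m=\lfloor(1-\delta)b'\rfloor-\kappa\lambda$. A union bound shows that the number of clean $m$-sets is at least $q^{b'm}/(2^{b+1}m!)$, which exceeds $N$ by (2).

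Cover all but $o(N)$ pixels of $P$ by *segments*, each a run of $b^2$ tiles along a rail, leaving an unused tile between consecutive segments. Give the segments distinct clean $m$-sets. The watermark is as follows.

- Every pixel with position in $E_0$ is $0$, as is every rail pixel inside a segment.
- The first $m$ tiles of a segment, called its *address*, have flag and index zero. They carry the segment's clean set in their free positions.
- Its other tiles have flag $1$ and distinct binary indices. Their free pixels are unconstrained.
- All remaining pixels equal $q-1$.

This prescribes $o(N)$ pixels. Consider the probe with $h(p)=p(0)+\frac1{4qb}\sum_{c\in E_0}p(c)$, $s=0$ and $t=1/2$. Its sublevel-set consists of the sites where the image is $0$. By the choice of $E_0$ and $E_1$, only patches aligned with the tiling vanish on $E_0$. So, in any watermarked image, the basins are the rails of the segments, and each floor is the set of tiles of its segment.

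Let $f,f'$ be watermarked, with $CPT_0(f)=CPT_0(f')$. Fix a segment with address $A$, and a non-address tile in it with index $w$. Let $p,p'$ be the contents of this tile in $f,f'$. The affine function
$$y\mapsto\sum_{c:\,w_c=0}y(c)+\sum_{c:\,w_c=1}\big(y(\mathrm{flag})-y(c)\big),$$
where $c$ runs over index positions, vanishes on $A\cup\{p\}$ and is positive on the other tiles of the segment. So $F=A\cup\{p\}$ is a face, of dimension $m$. Apply Lemma 3 to $F$.

Points of $\operatorname{aff}F$ with flag $1$ have index $w$, and points with flag $0$ lie in $\operatorname{aff}A$. Since $A$ is clean, any other segment has at most one tile of the first kind and at most $m-1$ of the second. Its new floor therefore has dimension less than $m$. Comparing the functions of Lemma 2 almost everywhere on $\operatorname{aff}F$ gives $\operatorname{conv}(A\cup\{p\})=\operatorname{conv}(A\cup\{p'\})$. Hence $p=p'$, and $f=f'$. ∎

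### 4.4 Inverse Theory for Random Images

From now on $d=2$, $q$ is even, and the grid is triangulated. Call a site $x$, or its patch, *dark* if $f(x)<q/2$, and *light* otherwise. In a random image these colors form critical percolation.

A random image has no rails or addresses, so the filter must create them. We first find probes whose basins contain any few chosen sites along with a large clean set. We then show that the basins of such probes are small everywhere, and finally assemble the image.

We write $\tilde O$ for bounds up to a power of $\log b$. A set of sites is *separated* if their boxes are disjoint; each site fails to be separated from at most $4b$ sites. Let $\xi(p)$ be the patch $p$ with its entries affinely rescaled so that the uniform law on $Q$ has mean $0$ and variance $1$. Its entries are bounded by $\sqrt3$. Put $\xi_x=\xi(p_x)$.

#### Good Windows

Let $L\in[b^4,2b^4)$ be a power of two. A *window* is an $L\times L$ square $W\subseteq R$. Let $W^+$ be the set of sites within distance $L$ of $W$, so $|W^+|\le b^9$.

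**Definition 6.** A window $W$ is *good* if the following hold.

- **(G1)** For any $j\le\kappa$ distinct sites $x_i\in W^+$, each pattern in $Q^j$ equals $(p_{x_i}(c))_i$ for $q^{-j}b\pm\sqrt b\log b$ positions $c\in B$.
- **(G2)** No two distinct translates, inside $W^++B$, of a subrectangle of $B$ with area at least $\sqrt b$ carry the same pattern.
- **(G3)** In any separated sequence of at most $(1-\delta)b$ sites of $W^+$, all but at most $\lambda$ of the vectors $\xi_x$ have distance at least $\sqrt{\delta b}/2$ from the span of their predecessors.
- **(G4)** If a separated set of at most $(1-\delta)b$ sites of $W^+$ has affinely independent patches, these become clean after at most $\kappa\lambda$ deletions.
- **(G5)** There is a connected set $\Gamma\subseteq W$ containing at least $L/q$ zeros of $f$, such that each $x\in W$ lies in a connected subset of $W$ that contains $\Gamma$ and has at most $\lambda^2$ light sites.
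- **(G6)** There is a set $Y'\subseteq W^+\setminus W$ of at most $4\lambda$ sites such that every path from $W$ to $R\setminus W^+$ visits a site of $W^+\setminus W$ that is light or in $Y'$.

By (G2), the sites of $W^+$ have distinct patches. By (G1),
$$\langle\xi_x,\xi_y\rangle=b\,\mathbf 1_{x=y}+O(\sqrt b\log b)\qquad(x,y\in W^+).\tag{3}$$

**Lemma 5.** *In a random image, each window is good with probability $1-o(1)$, uniformly over windows.*

*Proof.* Each count in (G1) has mean $q^{-j}b$ and depends on at most $\kappa b$ pixels, each of which changes it by at most $\kappa$. McDiarmid's inequality gives failure probability $e^{-\Omega(\log^2b)}$. In (G2), two distinct translates of a set of $a$ pixels agree with probability $q^{-a}$, even if they overlap. In both cases there are only $b^{O(1)}$ conditions.

For (G3) and (G4), there are $e^{O(b\log b)}$ separated sequences, and each has independent uniform patches. By (F3), a given sequence violates (G3) with probability at most $2^b(2e^{-c\delta b})^\lambda$. By Lemma 4, it violates (G4) while (G1) holds with probability at most $2^be^{-\lambda b}$.

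For (G5), Lemma 1 shows that, with probability $1-o(1)$, every rectangle in $W$ of aspect ratio at most $2$ has crossings in both directions with at most $\lambda$ light sites. Let $\Gamma$ be the union of two such crossings of $W$, one in each direction, chosen using only the colors. Given the colors, its dark sites are zeros independently with probability $2/q$. So $\Gamma$ has at least $L/q$ zeros with probability $1-o(1)$.

Each $x\in W$ lies in nested dyadic rectangles of sizes $2\times1,\ 2\times4,\ 8\times4,\ 8\times16,\dots$, ending when a side equals $L$. The lengthwise crossings of consecutive rectangles meet. The first contains $x$, and the last meets $\Gamma$. Together with $\Gamma$, they contain $O(\lambda\log b)\le\lambda^2$ light sites.

For (G6), extend the coloring independently beyond $R$. By Lemma 1, with probability $1-o(1)$ each of the four rectangles with sides $L$ and $3L$ surrounding $W$ has a lengthwise crossing with at most $\lambda$ dark vertices. These crossings enclose $W$. Let $Y'$ consist of their dark vertices in $R$. ∎

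#### Constructing Probes

**Definition 7.** A probe is *admissible* if, for a uniform $p\in Q^B$:

- **(A1)** the events "$h(p)\le t$" and "$p$ is dark" differ with probability at most $b^{-40}$;
- **(A2)** with probability at least $b^{-17}$, $p$ is dark and $h(p)<s$.

**Proposition 2.** *Let $W$ be good, and let $X\subseteq W$ be a nonempty separated set of at most $2\lambda^2$ sites. There are an admissible probe, a basin $C\subseteq W^+$, and a separated set $S\subseteq C$ whose patches form a clean face of $Z(C)$, such that*
$$|S|\ge(1-4\delta)b\qquad\text{and}\qquad|X\setminus S|\le(\kappa+2)\lambda.$$

*Proof.* **Step 1: the component.** Let $Y$ be the set of light sites in the connected sets that (G5) provides for the elements of $X$. Put $Y^*=X\cup Y\cup Y'$, so $|Y^*|=\tilde O(1)$. Let $C$ be the component containing $\Gamma$ of
$$(\{\text{dark sites}\}\cup Y)\setminus Y'.\tag{4}$$
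It contains $X$. By (G6), both $C$ and its neighbors lie in $W^+$.

**Step 2: markers.** Let $C_0$ be the set of zeros of $f$ in $C$, so $b^4/q\le|C_0|\le b^9$. Choose $r=O(\log b)$ such that $\rho=q^{-r}$ satisfies $2b\le\rho|C_0|<2qb$. Then $b^{-8}\le\rho=O(b^{-3})$.

Keeping $f$ fixed, choose positions $c_1,\dots,c_r,c_1',\dots,c_r'\in B$ independently and uniformly. Call $z\in C_0$ a *marker* if $p_z(c_i)=0$ for all $i$, and let $M$ be the set of markers. By (G1), a site of $C_0$ is a marker with probability $(1+o(1))\rho$, and two distinct ones are both markers with probability $(1+o(1))\rho^2$. By Chebyshev's inequality, $b\le|M|\le3qb$ with probability $1-o(1)$.

The expected number of non-separated pairs of markers is $O(b^2\rho)$. The expected number of markers not separated from some site of $Y^*$ is $\tilde O(b\rho)$. The expected number of markers whose patches vanish at every $c_i'$ is $O(b\rho)$. All three are $o(1)$. Fix positions for which all three counts are zero and $b\le|M|\le3qb$.

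Set $\gamma=b^{-1/20}$, $\tau=b^{-1/3}$, $\nu=b^{-2/5}$ and $s=\nu/2$, and define
$$h_0(p)=p(0)+\gamma\sum_ip(c_i)+\nu\sum_ip(c_i').$$
Then $h_0(p)=p(0)+o(1)$ on $Q^B$. Its values lie in $[\nu,qr\nu]$ on $M$, and are at least $\gamma$ on $C\setminus M$.

**Step 3: correcting a few sites.** By (3), the Gram matrix of $\{\xi_y:y\in Y^*\}$ is $b(I+o(1))$ in operator norm. We can therefore find $w_1=\sum_{y\in Y^*}a_y\xi_y$ with $\sum|a_y|=\tilde O(1/b)$ such that
$$h_1(p)=h_0(p)+\langle w_1,\xi(p)\rangle$$
equals $s$ on $X$, equals $1/4$ on $Y\setminus X$, and equals $q$ on $Y'$. The entries of $w_1$ are $\tilde O(1/b)$. By (3), $h_1-h_0=\tilde O(b^{-1/2})$ on $W^+\setminus Y^*$. In particular,
$$0\le h_1(p_z)-s\le2qr\nu\le\tau\qquad(z\in M).\tag{5}$$

**Step 4: creating ties.** Apply (G3) to $\lfloor(1-\delta)b\rfloor$ markers and discard the exceptions. The Gram matrix of the remaining $\xi_z$, divided by $b$, has determinant at least $(\delta/4)^b$ and trace at most $3b$. If $j$ of its eigenvalues are below $\eta$, then $(\delta/4)^b\le\eta^je^{3b}$. For a small constant $\eta>0$, this forces $j\le\delta b/2$. So there is a subspace $V\subseteq\mathbb R^B$ of dimension at least $(1-2\delta)b$ on which
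$$\sum_{z\in M}\langle w,\xi_z\rangle^2\ge\eta b\|w\|_2^2.\tag{6}$$

Let $V'$ consist of those $w\in V$ that vanish at the positions $0,c_i,c_i'$, are orthogonal to $\xi_y$ for $y\in Y^*$, and are orthogonal to $\sum_{z\in M}\xi_z$. These are $\tilde O(1)$ linear conditions. Consider the polyhedron in $V'$ defined by
$$0\le h_1(p_z)+\langle w,\xi_z\rangle-s\le\tau\quad(z\in M),\qquad|\langle w,\xi_z\rangle|\le\gamma/2\quad(z\in W^+).$$
By (5), it contains $0$, and its points satisfy $|\langle w,\xi_z\rangle|\le\tau$ on $M$. By (6), they satisfy $\|w\|_2=O(\tau)$. So it has a vertex $w_2$. Put $h(p)=h_1(p)+\langle w_2,\xi(p)\rangle$.

We count the tight constraints. The sum of $h-s$ over $M$ equals that of $h_1-s$, which is $\tilde O(b\nu)$. Hence only $\tilde O(b\nu/\tau)=o(b)$ markers have $h-s=\tau$.

Next, suppose $j$ sites have $|\langle w_2,\xi_z\rangle|=\gamma/2$. Pair $w_2$ with the signed sum of these $\xi_z$. The Cauchy–Schwarz inequality and (3) give
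$$j^2\gamma^2=O\big(\tau^2(jb+j^2\sqrt b\log b)\big).$$
Since $\tau^2\sqrt b\log b=o(\gamma^2)$, we get $j=O(b\tau^2/\gamma^2)=o(b)$.

The tight constraints at a vertex have rank $\dim V'$. It follows that the patches of the markers with $h=s$ span an affine space of dimension at least $(1-2\delta-o(1))b$.

**Step 5: the probe.** Choose $t\notin h(Q^B)$ within $1/10$ of $(q-1)/2$. On $W^+\setminus Y^*$ we have $h(p_z)=f(z)+o(1)$, and on $Y^*$ we have $h=h_1$. So the sublevel-set at $t$ agrees with (4) on $W^+$, and $C$ is one of its components. On $C\setminus(M\cup X)$ we have $h\ge\gamma/3>s$. Thus $C$ is a basin. Its floor comes from a subset of the separated set $M\cup X$, and includes all of $X$.

Since $\|w_1+w_2\|_2=O(b^{-1/3})$, Hoeffding's inequality gives (A1). For (A2), a uniform patch vanishes at all the positions $0,c_i,c_i'$ with probability at least $\rho^2/q$. It is then dark, and $h_0(p)=0$. These positions contribute $\tilde O(1/b)<s$ to $\langle w_1+w_2,\xi(p)\rangle$, and the contribution of the other positions is symmetric about zero. So the probability in (A2) is at least $\rho^2/(2q)\ge b^{-17}$.

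**Step 6: a clean face.** As in Step 3, some affine function equals $-1$ on $X$ and $o(1)$ on the rest of $W^+$. So the patches of $X$ form a face of $Z(C)$. By Step 4, this face lies in a face $Z_0$ of dimension exactly $m_0=\lceil(1-3\delta)b\rceil$.

By (G3), the vectors $\xi_z$ of any $m_0+\lambda+2$ separated sites have rank at least $m_0+2$. Hence $|Z_0|\le m_0+\lambda+1$. Deleting at most $\lambda$ points makes $Z_0$ affinely independent, so by (G4) there is a set $D$ of at most $(\kappa+1)\lambda$ points such that $Z_0\setminus D$ is clean.

Each point of a polytope of positive dimension is missed by some facet. Passing to a facet at most $|D|$ times, we reach a face that avoids $D$ and has dimension at least $m_0-|D|$. This face is clean, and it omits at most $\lambda+|D|$ points of $Z_0$. Let $S$ be its set of sites. ∎

#### Typical Images

Corollary 1 places a set of patches in a single basin of another image. To use this, we need that basin to be small. Put $\Delta=b^{22}$.

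**Lemma 6.** *With probability $1-o(1)$, every basin of every admissible probe in a random image has diameter at most $\Delta$.*

*Proof.* Fix an admissible probe, and call a site *low* if $h(p_x)<s$. Basins contain no low sites. Partition $\mathbb Z^2$ into blocks of side $\ell=b^{19}$. For a block $\Lambda$, let $\Lambda^+$ be the set of sites in $\Lambda$ and its eight neighbors. Call $\Lambda$ *bad* if some component of $\{x\in\Lambda^+:h(p_x)\le t\}$ has diameter at least $\ell$ and no low site. We claim that this has probability at most $10b^{-2}$.

By (A1), except with probability $9b^{-2}$, these components are exactly the dark clusters of $\Lambda^+$. Two sites at distance at least $\ell$ differ by at least $\ell$ in one of the functions $\phi(x)=2x_1+x_2$ and $\phi(x)=x_1+2x_2$. Fix such a $\phi$ and a site $y\in\Lambda^+$. We bound the probability that the dark cluster of $y$ reaches height $\phi(y)+\ell$ and has no low site. Note that $0<\phi\le3b$ on $B\setminus\{0\}$, and that $\phi$ changes by at most $3$ along an edge.

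Reveal colors in order of increasing $\phi$. For $1\le i\le\ell/(5b)$, put $u_i=\phi(y)+5bi$. Let $v_i$ be the first level at which the dark cluster of $y$ in $\Lambda^+\cap\{\phi\le v_i\}$ contains a site of height at least $u_i$. If the cluster reaches height $\phi(y)+\ell$, then $v_i$ exists and $v_i\le u_i+2$. At that moment the cluster contains a site $z_i$ of height exactly $v_i$. Choose one by a fixed rule, and reveal its whole patch.

The earlier patches lie below height $u_i$, and the other pixels of $z_i+B$ lie above height $v_i$. So, given the past, $p_{z_i}$ is a uniform dark patch. By (A2), $z_i$ is low with conditional probability at least $b^{-17}$. The probability that all the $z_i$ exist and none is low is therefore at most $e^{-b/6}$. Summing over $\phi$ and $y$ proves the claim.

A basin of diameter greater than $\Delta=\ell b^3$ makes every block it meets bad. It thus gives a self-avoiding path of $b^3$ bad blocks, with diagonal steps allowed. Blocks whose indices agree modulo $5$ are bad independently. Such a path therefore exists with probability at most
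$$N\,8^{b^3}(10b^{-2})^{b^3/25}\le e^{-b^3}.$$
Badness depends on the probe only through the subsets $\{h<s\}$ and $\{h\le t\}$ of $Q^B$. A union bound using (1) finishes the proof. ∎

A *constellation* is a set of $m_1=\lceil(1-4\delta)b\rceil$ sites, of diameter at most $\Delta$, whose boxes pairwise share fewer than $\sqrt b$ pixels. Let $B^-=\{0,\dots,k_1-2\}\times\{0,\dots,k_2-2\}$, so $|B^-|\ge b/4$. Whenever $y+B^-\subseteq P$, the pattern of the image there is the *core* at $y$.

Cover $R$ by a grid of windows whose offsets in each coordinate are multiples of $L/2$, except for a last offset flush with the boundary. Horizontal and vertical neighbors in this grid overlap in at least half their sites.

**Definition 8.** An image is *typical* if the following hold.

- **(T1)** Every basin of every admissible probe has diameter at most $\Delta$.
- **(T2)** For each $U\subseteq Q^B$ with $|U|\le b^9$, there do not exist $b^9$ constellations, at mutual distances at least $b$, with all their patches in $U$.
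- **(T3)** For any squares $\Lambda,\Lambda'$ of side $b\Delta$, possibly equal, fewer than $b^3$ points of $\Lambda$ have the same core as a different point of $\Lambda'$.
- **(T4)** The grid of windows has a connected family of good windows that contains two opposite corner windows and covers all but $\alpha_nN$ pixels.

Here $\alpha_n\to0$ is a sequence fixed in the next proof.

**Lemma 7.** *A random image is typical with probability $1-o(1)$.*

*Proof.* Property (T1) is Lemma 6.

For (T2), the intersection of two boxes is a rectangle at a corner of each. The corner rectangles of $B$ with area less than $\sqrt b$ together cover $O(\sqrt b\log b)$ pixels. So the boxes of a constellation cover at least $(1-o(1))m_1b$ pixels. Constellations at distance at least $b$ involve disjoint sets of pixels. Summing over $U$, the sites and their patches, and using (2), the failure probability is at most
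$$q^{b^{10}}\left(N(2\Delta+1)^{2m_1}b^{9m_1}q^{-(1-o(1))m_1b}\right)^{b^9}\le q^{b^{10}-\delta b^{11}/2}=o(1).$$

If (T3) fails, we can greedily choose $j=\lfloor b^2/8\rfloor$ pairs $y_i\ne y_i'$ with equal cores, such that $y_i+B^-$ is disjoint from the cores of all earlier pairs. Given the pixels outside $y_i+B^-$, at most one filling of it produces the $i$th equality: each value is forced by repeatedly translating by $y_i'-y_i$ until one leaves the rectangle. The failure probability is thus at most $O(N^2)\big((b\Delta)^4q^{-b/4}\big)^j=o(1)$.

For (T4), goodness is a process of bounded dependence range on the grid of windows, and has density $1-o(1)$ by Lemma 5. If two given windows are not joined by good windows, they are separated by a set of $j\geq 1$ windows that are not good, that is connected allowing diagonal steps, and that lies within $O(j)$ steps of one of them. There are $e^{O(j)}$ such sets, each occurring with probability $o(1)^j$. So any two windows are joined with probability $1-o(1)$, uniformly. Markov's inequality, applied to the number of windows not joined to a fixed corner, gives (T4) for a suitable $\alpha_n\to0$. ∎

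#### Assembly

Let $f,f'$ be typical images with $CPT_0(f)=CPT_0(f')$. Write $p'_y$ for the patches of $f'$.

**Lemma 8.** *For each good window $W$ of $f$, there are a vector $v_W\in\mathbb Z^2$ and a set $E\subseteq W$ with $|E|\le2b^3$ such that, whenever $x$ lies in a row or column of $W$ that avoids $E$, we have $x+v_W\in R$ and $p'_{x+v_W}=p_x$.*

*Proof.* Let $U$ be the set of patches of $f$ on $W^+$. Choose a maximal family of constellations in $f'$ with patches in $U$ and mutual distances at least $b$. By (T2), it has fewer than $b^9$ members. Center a square of side $5\Delta$ at a site of each member, and call these squares *hosts*. A square *holds* a site $x\in W$ if $p_x$ occurs in $f'$ at some site of that square. We claim:

> (∗) For each nonempty separated $X\subseteq W$ with $|X|\le2\lambda^2$, some host holds all but at most $(\kappa+2)\lambda$ sites of $X$.

Take the set $S$ from Proposition 2. By Corollary 1, all its patches occur in one basin of $f'$, which has diameter at most $\Delta$ by (T1). Choose one occurrence of each in this basin. If two of the chosen boxes shared at least $\sqrt b$ pixels, their common pattern would occur in two disjoint boxes of $f$, contrary to (G2). So the chosen sites contain a constellation. By maximality, it is at distance less than $b$ from a member of the family. The host of that member contains the whole basin, which proves (∗).

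Call a host *rich* if it holds more than two thirds of $W$. Sample $\lambda^2$ sites of $W$ independently and uniformly. They are separated with probability $1-o(1)$. By Hoeffding's inequality, a host that is not rich misses at least $\lambda^2/4$ of them, except with probability $e^{-\lambda^2/72}=o(b^{-9})$. Fix a separated sample $X_0$ for which this holds for every host that is not rich. Whenever $X\supseteq X_0$, the host in (∗) must then be rich. In particular, a rich host exists.

Two rich hosts have at least $|W|/3>b^3$ distinct patches in common, so they intersect by (T3). All rich hosts therefore lie in one square $\Lambda$ of side $15\Delta$.

Suppose $\Lambda$ fails to hold more than $8b\lambda^2$ sites of $W$. We could then greedily choose $\lambda^2$ of these sites so that their union with $X_0$ is separated. Applying (∗) to this union gives a contradiction. So, for all but $8b\lambda^2$ sites $x\in W$, there is a site $\psi(x)\in\Lambda$ with $p'_{\psi(x)}=p_x$. The map $\psi$ is injective, since the patches of $W$ are distinct.

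Let $E$ consist of the sites where $\psi$ is undefined, together with those $x$ for which the core of $f'$ at $\psi(x)$ recurs at another point within distance $1$ of $\Lambda$. By (T3), $|E|\le2b^3$.

Let $e$ be a standard basis vector, and suppose $x,x+e\in W\setminus E$. The core of $f$ at $x+e$ is part of both $p_x$ and $p_{x+e}$. It therefore occurs in $f'$ at both $\psi(x)+e$ and $\psi(x+e)$, and these two points must coincide. So $\psi(x)-x$ is constant on the union of the rows and columns avoiding $E$, which is connected because $2b^3<L$. Let $v_W$ be this constant. ∎

**Theorem 3.** *Let $q$ be even, let $d=2$, and use the triangulated grid. Suppose $b\ge(1+\varepsilon)\sqrt{\log_qN}$. There is a set containing a $1-o(1)$ fraction of all images, any two members of which with the same $CPT_0$ differ in only $o(N)$ pixels. Hence some decoder recovers all but $o(N)$ pixels of a random image from its $CPT_0$, with probability $1-o(1)$.*

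*Proof.* We use the set of typical images, which is large enough by Lemma 7. Let $f,f'$ be typical with the same $CPT_0$, and apply Lemma 8 to each window in the family that (T4) gives for $f$. In each such window, the identity $p'_{x+v_W}=p_x$ fails for at most $|E|^2\le4b^6=o(L^2)$ sites.

If $W$ and $W'$ are neighbors in the family, then $p'_{x+v_W}=p'_{x+v_{W'}}$ for at least $L^2/4$ sites of their overlap. By (T3) for $f'$, we have $v_W=v_{W'}$. So all windows of the family share one vector $v$.

Each of the two opposite corner windows has a full row and a full column whose translates by $v$ remain in $R$. This forces $v=0$. Hence $f(x)=f'(x)$ at all but $o(N)$ pixels.

The decoder outputs any typical image with the given transform. ∎

**Remark.** Take $b=(2+o(1))\sqrt{\log_qN}$. The proof of Theorem 1 shows that the Euler curves of all filters together carry only $N^{o(1)}$ bits. By Theorem 3, the zero-dimensional diagrams of the same filters carry $(1-o(1))N\log_2q$ bits.

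## 5 Conclusion

We have located the threshold at which convolutional persistence becomes invertible on digital images. It lies at the square root of the threshold for local statistics, so the inverse theory of the CPT goes well beyond that of its Euler characteristic counterpart. Several questions remain.

- Theorem 3 uses the triangulated grid and even $q$ to make the dark sites exactly critical. On cubical grids we have proven the threshold only for watermarked images. We expect it to hold for random images as well.
- Our results are asymptotic and use exact diagrams. By (1), the transform is determined by $q^{b^2+O(b)}$ filters, which is $N^{1+O(\varepsilon)}$ near the threshold. We do not know an efficient decoder for random images, or how much noise in the diagrams can be tolerated.
- Lemma 2 uses the birth times of the bars alive at a given level. It would be interesting to know whether total persistence, which performs so well in [SB22], also beats local statistics.
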